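\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\zz}{\mathfrak{z}}
\newcommand{\uu}{\mathfrak{u}}
\newcommand{\risk}{\mathcal{R}_r}
\newcommand{\RS}{\mathcal{A}}
\newcommand{\xx}{\mathtt{x}}
\newcommand{\tth}{\widetilde{\theta}}
\newcommand{\hth}{\widehat{\theta}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Oracle Bound for Local Quantile Regression\\ by Jensen's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In local quantile regression the bandwidth can be chosen at each point by
likelihood ratio tests. Spokoiny, Wang and H\"ardle proved an oracle risk bound
for this choice, and they controlled its constants by a finite sample Wilks
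theory built on chaining. We give an elementary treatment of both parts.
The oracle bound follows, in a sharper form, from a pathwise inequality and one
application of Jensen's inequality. The constants are controlled by averaging
the convex check loss over a cube. This requires no chaining, no covering
argument and no expansion of the likelihood.
\end{abstract}

\section{Introduction}

A conditional quantile curve is seldom equally smooth everywhere, so a kernel
estimator should be free to change its bandwidth from point to point.
The check loss of \citet{KB} was combined with local smoothing by \citet{YJ},
among others. Pointwise bandwidth selection by a sequence of tests goes back to
Lepski; see \citet{LMS}. One branch of later work calibrates such tests under a
parametric model and transfers the result by a change of measure; see
\citet{PS}, \citet{S09} and \citet{SV}. Another compares local M-estimators on
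disjoint neighborhoods; see \citet{RRC}. \citet{SWH}, henceforth SWH, carried
the first approach over to local polynomial quantile regression. Their main
result is an oracle risk bound, Theorem~5.2 in the arXiv version, whose
numbering we use.

The argument of SWH has two layers. The oracle bound is assembled from a
propagation theorem, a stability theorem and an information inequality quoted
from \citet{S09}. It contains two constants, the parametric risk $\risk$ and
the critical value $\zz_k$, and most of the work goes into bounding these.
For that purpose SWH check five conditions of the general theory of
\citet{S12}, which rests on generic chaining. They then use its large deviation
theorem, its bracketing theorem, its bound for quadratic forms, and its Wilks
and Fisher expansions.

This note shortens the first layer and replaces the second. The loss is
dominated by a single variable that depends only on the data in the oracle
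window, and Jensen's inequality applied to this variable proves the oracle
bound. For the constants, the likelihood need not be close to a quadratic
function. It only has to lie between two quadratic functions with different
leading coefficients. For a convex loss this follows from a bound at each
\emph{fixed} parameter value, again by Jensen's inequality
(Lemma~\ref{Lsand}). The only concentration result we need is Hoeffding's
lemma. We do not recover the Wilks expansion, which the oracle bound does not
require.

The ingredients have known sources. The distinction between early and late
stopping is Lepski's. The change of measure is the entropy inequality of
\citet{DV}; Lemma~2.6 of \citet{S09} is a linearized form of it. The final
summation over false alarms follows SWH. That convexity turns pointwise
control into uniform control is the idea of \citet{Pol} and \citet{HP}.
Bounding all local averages of a process by one exponential integral is the
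PAC-Bayesian device of \citet{McA} and \citet{Cat}; \citet{LR} apply it to the
gradient and Hessian of a Poisson likelihood. Lemma~\ref{Lsand} combines the
last two ideas. For a different way of bounding a likelihood ratio without
expanding it, in logistic regression, see \citet{CPZ}.

Section~\ref{Sproc} recalls the procedure and Section~\ref{Stheory} states the
oracle bound. Conditions and proofs are in the Appendix.
Sections~\ref{Ssand} and~\ref{Scrit} treat the constants.
Section~\ref{Sproof} contains the whole proof of the oracle bound and can be
read without them. Section~\ref{Spower} shows that an exponent missing from the
printed statement of SWH has to be restored.

\section{The adaptive procedure}
\label{Sproc}

This section fixes the model and describes the estimator of SWH.

\subsection{Model and local polynomial qMLE}

Let $\tau\in(0,1)$. We observe
\[
  Y_i=f(X_i)+\varepsilon_i,\qquad \P(\varepsilon_i<0)=\tau,\qquad i=1,\dots,n,
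\]
with a deterministic design and independent errors, whose laws may differ.
Fix a point $x$ and a degree $p$, and put $d=p+1$ and
$\Psi_i=\bigl((X_i-x)^j/j!\bigr)_{j=0}^{p}\in\R^d$. Bandwidths $h_1<\dots<h_K$
and a kernel $K_{\mathrm{loc}}$ define weights and windows
\[
  w_i^{(k)}=K_{\mathrm{loc}}\{(X_i-x)/h_k\},\qquad I_k=\{i:w_i^{(k)}>0\}.
\]
By condition A.5 below, the weights lie in $[0,1]$ and
$I_1\subseteq\dots\subseteq I_K$. The vectors $\Psi_i$, $i\in I_1$, are assumed
to span $\R^d$. Up to an additive constant, the local quasi log-likelihood is
\[
  L_k(\theta)=-\sum_{i}w_i^{(k)}\rho_\tau(Y_i-\Psi_i^\top\theta),
  \qquad \rho_\tau(y)=y\{\tau-\Ind(y<0)\}.
\]
Let $\tth_k$ be its maximizer over $\R^d$, say the lexicographically smallest
one in case of ties. The loss at scale $k$ is
\[
  T_k(\theta)=L_k(\tth_k)-L_k(\theta)\ge0 .
\]
SWH denote it by $L(W^{(k)},\tth_k(x),\theta)$.

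\subsection{Bandwidth selection and propagation condition}

Fix critical values $\zz_1,\dots,\zz_{K-1}\ge0$ and put $\zz_K=0$. The index $1$
is always accepted. An index $k\ge2$ is accepted if $k-1$ is accepted and
\begin{equation}\label{test}
  T_m(\tth_k)\le\zz_m\qquad\text{for all }m<k .
\end{equation}
Let $\hth_k=\tth_\ell$, where $\ell$ is the largest accepted index not
exceeding $k$. The adaptive estimator is $\hth=\hth_K$.

Let $\P_\theta$ be the law of the data when every $f(X_i)$ is replaced by
$\Psi_i^\top\theta$ and the errors keep their laws. Given $r,\alpha>0$, the
procedure is calibrated by choosing $\risk\in(0,\infty)$ and the critical
values so that
\begin{equation}\label{prop}
  \E_\theta T_k^r(\theta)\le\risk,\qquad
  \E_\theta T_k^r(\hth_k)\le\alpha\risk,\qquad k=1,\dots,K .
\end{equation}
The second inequality is the \emph{propagation condition}; it is trivial for
$k=1$. Adding $\Psi_i^\top\theta$ to each $Y_i$ shifts all estimators by
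$\theta$ and leaves the tests unchanged. Hence \eqref{prop} holds for every
$\theta$ once it holds for $\theta=0$.

\section{Finite Sample Results}
\label{Stheory}

\subsection{Modeling Bias}

With $\mathcal K$ the Kullback--Leibler divergence, the modeling bias on the
$k$th window is
\[
  \Delta_k(\theta)=\sum_{i\in I_k}
  \mathcal K\bigl(\operatorname{law}\{f(X_i)+\varepsilon_i\},\,
                  \operatorname{law}\{\Psi_i^\top\theta+\varepsilon_i\}\bigr).
\]
For a tolerance $\Delta$, the oracle index $k^*$ is the largest $k$ with
$\inf_\theta\Delta_k(\theta)\le\Delta$.

\subsection{``Oracle'' Property}

The main theorem compares $\hth$ with each estimator $\tth_k$, and in
particular with the oracle $\tth_{k^*}$. It uses only independence (A.1) and
the nesting of the windows (A.5).

\begin{theorem}\label{Toracle}
Assume A.1 and A.5, and let the procedure be calibrated by \eqref{prop}.
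For every $k\le K$ and every $\theta\in\R^d$,
\begin{equation}\label{sharp}
  \E\log\Bigl\{1+\frac{T_k^r(\hth)}{\risk}\Bigr\}
  \le\Delta_k(\theta)+\log\Bigl(1+\alpha+\frac{\zz_k^r}{\risk}\Bigr).
\end{equation}
In particular, whenever $\inf_\theta\Delta_{k^*}(\theta)\le\Delta$,
\begin{equation}\label{oracle}
  \E\log\Bigl\{1+\frac{T_{k^*}^r(\hth)}{\risk}\Bigr\}
  \le\alpha+\Delta+\log\Bigl(1+\frac{\zz_{k^*}^r}{\risk}\Bigr).
\end{equation}
\end{theorem}

Inequality \eqref{oracle} is Theorem~5.2 of SWH with one misprint corrected:
their right-hand side has $\zz_{k^*}$ in place of $\zz_{k^*}^r$. Their stability
theorem bounds the loss, not its $r$th power, by $\zz_{k^*}$, so their proof
also leads to \eqref{oracle}. The printed form follows from \eqref{oracle}
whenever $\zz_{k^*}^r\le\zz_{k^*}$, in particular for $r=1$. For each $r\ne1$ it
is false in general; see Section~\ref{Spower}.

The size of the constants is given by Theorem~\ref{Tcrit}. Under its
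conditions one can take $\risk$ of order $d^r$. For fixed $p$ and $\alpha$ and a
geometric grid with $K=O(\log n)$, one can take $\zz_k=O(\log n)$. The
right-hand side of \eqref{oracle} is then at most $\Delta+r\log\log n+O(1)$.

\section{Appendix}

Let $\varphi_i$ be the density of $\varepsilon_i$, and define
\[
  D_k^2=\sum_i w_i^{(k)}\varphi_i(0)\Psi_i\Psi_i^\top,\qquad
  V_k^2=\tau(1-\tau)\sum_i\bigl(w_i^{(k)}\bigr)^2\Psi_i\Psi_i^\top .
\]
The local sample size $N_k$ of SWH is the largest number such that
\[
  N_k\max_{i\in I_k}(\Psi_i^\top\theta)^2
  \le\sum_i\bigl(w_i^{(k)}\Psi_i^\top\theta\bigr)^2
  \qquad\text{for all }\theta .
\]
Put $N=\min_kN_k$ and $\kappa=\max_k|I_k|/N_k$, so that $1\le\kappa\le n/N$.
The conditions are as follows.

\begin{itemize}
\item[A.1] The observations are independent.
\item[A.2] $\uu_0D_k^2\le D_{k-1}^2\le\uu D_k^2$ for $k\ge2$, where
  $0<\uu_0<\uu<1$.
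\item[A.3] $V_k^2\le\mathfrak a^2D_k^2$ for all $k$, where $\mathfrak a>0$.
\item[A.4] $|\varphi_i(y)/\varphi_i(0)-1|\le1/2$ for all $i$ and
  $|y|\le\varrho$, where $\varrho>0$.
\item[A.5] $K_{\mathrm{loc}}$ is even, equals $1$ at $0$, is nonincreasing on
  $[0,\infty)$ and vanishes outside $(-1,1)$.
\end{itemize}

SWH write A.2 with an operator norm; the matrix form above is the one used in
the proof of their Theorem~6.4. We set
\[
  \sigma^2=\frac{\mathfrak a^2}{4\tau(1-\tau)},\qquad\mu=\frac1{24\sigma^2}.
\]
The letter $C$ denotes constants depending only on
$\tau,r,\mathfrak a,\varrho,\uu_0$. We use the lemma of \citet{Hoe}: if $X$
takes values in an interval of length $l$, then
$\log\E e^{\lambda(X-\E X)}\le\lambda^2l^2/8$ for all real $\lambda$.

\subsection{Uniform quadratic bounds for a convex process}
\label{Ssand}

The hypotheses of the next lemma concern one point at a time, while its
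conclusion is uniform on a ball.

\begin{lemma}\label{Lsand}
Let $F$ be a random convex function on $\R^d$, let $\sigma>0$ and
$t\ge21\sigma\sqrt d$. Suppose that
\begin{align}
  &\log\E e^{\lambda\{F(v)-\E F(v)\}}\le\lambda^2\sigma^2\|v\|^2/2
     &&\text{for }\lambda\in\R,\ v\in\R^d,\label{H1}\\
  &\|v\|^2/4\le\E F(v)\le3\|v\|^2/4
     &&\text{for }\|v\|\le2t.\label{H2}
\end{align}
Then there is a random variable $\xi\ge0$ with
$\E e^{\xi/(24\sigma^2)}\le3e^{21d}$ such that
\[
  \|v\|^2/16-\xi\le F(v)\le\|v\|^2+\xi\qquad\text{for all }\|v\|\le t .
\]
\end{lemma}

\begin{proof}
Put $g(v)=|F(v)-\E F(v)|-\|v\|^2/8$. By \eqref{H2},
\begin{equation}\label{Fg}
  \|v\|^2/8-g(v)\le F(v)\le\|v\|^2+g(v),\qquad\|v\|\le2t .
\end{equation}
Take $\lambda=1/(8\sigma^2)$ and $a^2=128\pi\sigma^2$. Then \eqref{H1} gives
$\E e^{\lambda g(v)}\le2e^{-\pi\|v\|^2/a^2}$, and the right-hand side has
integral $2a^d$. So the variable $\eta\ge0$ defined by
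\[
  e^{\lambda\eta}=1+a^{-d}\int_{\R^d}e^{\lambda g(v)}\,dv
\]
satisfies $\E e^{\lambda\eta}\le3$.

Write $\langle\cdot\rangle$ for the average over $u$ in the cube
$[-a/2,a/2]^d$. On this cube $\|u\|\le b$, where $b=a\sqrt d/2\le t/2$.
By Jensen's inequality, for all $v$ simultaneously,
\[
  \langle g(v+u)\rangle
  \le\lambda^{-1}\log\langle e^{\lambda g(v+u)}\rangle\le\eta .
\]
Let $\|v\|\le t$. Convexity and \eqref{Fg} give the upper bound
\[
  F(v)\le\langle F(v+u)\rangle\le\|v\|^2+b^2+\eta .
\]
In particular $F(2u)\le5b^2+\eta$ on the cube. Since $v/2+u$ is the midpoint of
$v$ and $2u$, convexity and \eqref{Fg} also give
\[
  F(v)\ge2\langle F(v/2+u)\rangle-\langle F(2u)\rangle
  \ge\|v\|^2/16-3\eta-5b^2 .
\]
Take $\xi=3\eta+5b^2$. Then
$\xi/(24\sigma^2)=\lambda\eta+20\pi d/3\le\lambda\eta+21d$.
\end{proof}

\subsection{Parametric risk and critical values}
\label{Scrit}

\begin{theorem}\label{Tcrit}
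Assume A.1--A.5 and let $0<\alpha\le1$. There is a constant $C_0\ge1$, depending
only on $\tau,r,\mathfrak a,\varrho,\uu_0$, such that the choice
\begin{equation}\label{choice}
  \risk=C_0d^r,\qquad
  \zz_k=C_0\{d+\log(\kappa/\alpha)+K-k\},\quad k<K,
\end{equation}
has the following properties.
\begin{itemize}
\item[(a)] If $\xx>0$ and $N\ge C_0(d+\log K+\xx)$, there is an event $\RS$ with
$\P_0(\RS)\ge1-e^{-\xx}$ such that, for all $k$,
\[
  \E_0\bigl[T_k^r(0)\Ind_\RS\bigr]\le\risk/2,\qquad
  \E_0\bigl[T_k^r(\hth_k)\Ind_\RS\bigr]\le\alpha\risk/2 .
\]
\item[(b)] If $\max_i\E|\varepsilon_i|^q\le H$ for some $q>r$, and
$N\ge C_1\{d+K+\log(n/\alpha)\}$ for a constant $C_1$ that depends also on $q$
and $H$, then \eqref{prop} holds.
\end{itemize}
\end{theorem}

Part (a) corresponds to Theorem~6.4 of SWH, which is likewise restricted to an
event of high probability. The values \eqref{choice} have the form reached in
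their proof, apart from the term $\log\kappa\le\log n$. This term covers the
case where an estimator from a small window leaves the region in which the
quadratic bound for a larger window is valid. Part (b) removes the restriction
to $\RS$.

Some tail condition is necessary in (b). If $p=0$ and all
$\varepsilon_i\ge y>0$, then $T_k(0)\ge\tau y\sum_iw_i^{(k)}$. Hence tails of
order $1/\log y$, which A.1--A.5 allow, leave no finite $\risk$.

\begin{proof}
We work under $\P_0$, so that $Y_i=\varepsilon_i$. Put
$M_k(\theta)=L_k(0)-L_k(\theta)$. This function is convex, $M_k(0)=0$, and
$T_k(\theta)=M_k(\theta)+T_k(0)$ with $T_k(0)=-M_k(\tth_k)$.

\medskip\noindent\emph{Step 1: quadratic bounds.}
Fix $k$ and write $w_i=w_i^{(k)}$, $s_i=\Psi_i^\top\theta$, $v=D_k\theta$. Then
\[
  M_k(\theta)=\sum_iw_i\int_0^{s_i}\{\Ind(\varepsilon_i<y)-\tau\}\,dy,
  \qquad
  N_k\max_{i\in I_k}s_i^2\le\sum_iw_i^2s_i^2\le4\sigma^2\|v\|^2,
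\]
the last inequality being A.3. The $i$th integral lies between $-\tau s_i$ and
$(1-\tau)s_i$. So Hoeffding's lemma gives \eqref{H1} for
$F(v)=M_k(D_k^{-1}v)$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{lip}
  |M_k(\theta)|\le2\sigma|I_k|^{1/2}\|D_k\theta\| .
\end{equation}
Let $t_k=\varrho\sqrt{N_k}/(4\sigma)$, which exceeds $21\sigma\sqrt d$ when $C_0$
is large. If $\|v\|\le2t_k$, then $|s_i|\le\varrho$ on $I_k$. By A.4 the mean of
the $i$th integral then lies between $\varphi_i(0)s_i^2/4$ and
$3\varphi_i(0)s_i^2/4$, which proves \eqref{H2}. Lemma~\ref{Lsand} yields
$\xi_k\ge0$ with $\E_0e^{\mu\xi_k}\le3e^{21d}$ and
\begin{equation}\label{sand}
  \|D_k\theta\|^2/16-\xi_k\le M_k(\theta)\le\|D_k\theta\|^2+\xi_k,
  \qquad\|D_k\theta\|\le t_k .
\end{equation}
Using \eqref{lip} when $\|D_k\theta\|>t_k$, we obtain for all $\theta$
\begin{equation}\label{glob}
  M_k(\theta)\le B\|D_k\theta\|^2+\xi_k,
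  \qquad B=1+8\sigma^2\sqrt\kappa/\varrho .
\end{equation}

\medskip\noindent\emph{Step 2: concentration.}
Let $t=\min_kt_k$ and $\RS=\{16\max_k\xi_k<t^2\}$. By Markov's inequality,
$\P_0(\RS^c)\le3Ke^{21d-\mu t^2/16}\le e^{-\xx}$ when $C_0$ is large. On $\RS$,
\eqref{sand} shows that $M_k>0$ on the surface $\|D_k\theta\|=t$, and by
convexity also outside it. As $M_k(\tth_k)\le0$, the point $\tth_k$ lies
inside, and \eqref{sand} gives
\begin{equation}\label{conc}
  T_k(0)+\|D_k\tth_k\|^2/16\le\xi_k .
\end{equation}
The exponential moment of $\xi_k$ implies $\E_0\xi_k^r\le Cd^r$. This proves
the first bound in (a).

\medskip\noindent\emph{Step 3: false alarms.}
Suppose that $\RS$ occurs and $\hth_k\ne\tth_k$. Then there are $m\le\ell<k$
with $\hth_k=\tth_\ell$ and $T_m(\tth_{\ell+1})>\zz_m$. Let
$\xi=\max(\xi_m,\xi_\ell,\xi_{\ell+1},\xi_k)$. By A.2 and \eqref{conc},
\[
  \|D_m\tth_{\ell+1}\|^2\le16\xi<t^2,\qquad
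  \|D_k\tth_\ell\|^2\le16\,\uu_0^{m-K}\xi .
\]
Inserting these into \eqref{sand} and \eqref{glob}, respectively, gives
\[
  \zz_m<T_m(\tth_{\ell+1})\le18\xi,\qquad
  T_k(\hth_k)\le18B\,\uu_0^{m-K}\xi .
\]
Now $\xi^r\Ind(18\xi>\zz_m)\le Ce^{\mu\xi-\mu\zz_m/36}$, and
$\E_0e^{\mu\xi}\le12e^{21d}$ for each fixed pair $(m,\ell)$. Summing over the
pairs,
\[
  \E_0\bigl[T_k^r(\hth_k)\Ind_\RS\bigr]
  \le C\kappa^{r/2}e^{21d}\sum_{m<K}(K-m)\,\uu_0^{-r(K-m)}e^{-\mu\zz_m/36}.
\]
For the values \eqref{choice} with $C_0$ large, this is at most $\alpha/2$.
Since $\risk\ge1$, part (a) follows.

\medskip\noindent\emph{Step 4: the complement of $\RS$.}
Let $S=\sum_i|\varepsilon_i|$. Fix $\ell$ and write $w_i=w_i^{(\ell)}$,
$s_i=\Psi_i^\top\tth_\ell$. From $M_\ell(\tth_\ell)\le0$ and
$\tau(1-\tau)|y|\le\rho_\tau(y)\le|y|$ we get $\sum_iw_i|s_i|\le CS$. As
$N_\ell\ge1$, also $\max_{i\in I_\ell}|s_i|\le CS$. Moreover
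$\varphi_i(0)\le1/\varrho$ by A.4, because $\varphi_i$ integrates to one. Hence
$\|D_\ell\tth_\ell\|\le CS$ for every $\ell$. By A.2 and \eqref{lip}, both
$T_k(0)$ and $T_k(\hth_k)$ are at most $C\sqrt n\,\uu_0^{-K/2}S$. Since
$\E_0S^q\le n^{q+1}H$, H\"older's inequality bounds their $r$th moments on
$\RS^c$ by
\[
  C\bigl(n^{3/2+1/q}\,\uu_0^{-K/2}H^{1/q}\bigr)^re^{-(1-r/q)\xx}.
\]
This is at most $\alpha/2$ if $\xx$ is a large enough multiple of
$K+\log(n/\alpha)$. Applying (a) with this $\xx$ proves (b).
\end{proof}

\subsection{Proof of the ``oracle'' property}
\label{Sproof}

\begin{proof}[Proof of Theorem~\ref{Toracle}]
Either $\hth=\hth_k$, or $\hth$ was accepted after step $k$ and so passed the
test $T_k(\hth)\le\zz_k$ in \eqref{test}. In both cases
\[
  1+\frac{T_k^r(\hth)}{\risk}\le G,\qquad\text{where}\quad
  G=1+\frac{T_k^r(\hth_k)+\zz_k^r}{\risk}.
\]
Because the windows are nested, $G$ is a function of $(Y_i)_{i\in I_k}$ alone.
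We may assume $\Delta_k(\theta)<\infty$. Let $Z$ be the likelihood ratio of $\P$
to $\P_\theta$ for these observations. By independence
$\E\log Z=\Delta_k(\theta)$. Jensen's inequality and \eqref{prop} give
\[
  \E\log G-\Delta_k(\theta)=\E\log\frac GZ\le\log\E\frac GZ
  \le\log\E_\theta G\le\log\Bigl(1+\alpha+\frac{\zz_k^r}{\risk}\Bigr).
\]
This proves \eqref{sharp}. For \eqref{oracle}, take the infimum over $\theta$
and use $1+\alpha+y\le e^\alpha(1+y)$ for $y\ge0$.
\end{proof}

The same chain of inequalities with $G=1+T_k^r(\theta)/\risk$ proves
Theorem~5.1 of SWH, with $\Delta+\log2$ in place of $\Delta+1$.

\subsection{The power of the critical value}
\label{Spower}

Let $r\ne1$. We show that $\zz_{k^*}^r$ cannot be replaced by $\zz_{k^*}$ in
\eqref{oracle}. Take $p=0$, $\tau=1/2$, $x=0$, the design $(0,-1,1)$, standard
normal errors, the triangular kernel and $(h_1,h_2)=(1,4)$. The weights are
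$(1,0,0)$ and $(1,3/4,3/4)$, and A.1--A.5 hold. Here $\tth_1=Y_1$ and $\tth_2$
is the sample median. Let $f(0)=0$ and $f(\pm1)=1$, so that $k^*=1$ for
$\Delta=0$. Fix any $\risk$ satisfying the first inequality in \eqref{prop}.

With $T=T_1(\tth_2)=|Y_1-\tth_2|/2$ we have $T_1(\hth)=T\,\Ind(T\le\zz_1)$.
For every $\zz_1\ge1$, the left-hand side of \eqref{oracle} is therefore at
least
\[
  c_0=\E\log\bigl\{1+T^r\Ind(T\le1)/\risk\bigr\}>0 .
\]
The propagation risk $\E_0[T_2^r(\tth_1)\Ind(T>\zz_1)]$ is positive at
$\zz_1=1$ and decreases to zero as $\zz_1\to\infty$. So for a small enough
$\alpha<c_0$, the least $\zz_1$ satisfying \eqref{prop} is finite and
exceeds~$1$.

Now multiply $f$, the errors and $\zz_1$ by $c>0$, and $\risk$ by $c^r$.
Conditions A.1--A.5 still hold, with rescaled $\mathfrak a$ and $\varrho$.
Condition \eqref{prop}, the modeling bias and the left-hand side of
\eqref{oracle} are unchanged. The bound without the exponent would give
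$c_0\le\alpha+\log(1+c^{1-r}\zz_1/\risk)$ for every $c>0$. Letting
$c^{1-r}\to0$ contradicts $\alpha<c_0$.

\end{document}
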